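\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{\textbf{A Short Proof of the Regularity of the Product of Two Relaxed Cutters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cegielski, Reich and Zalas proved that weak regularity, regularity and linear regularity pass from a $\lambda$-relaxed cutter and a $\mu$-relaxed cutter to their product when $\lambda\mu<4$. We obtain their theorem, with a larger modulus, by adding two inequalities and completing a square. The proof has no case distinctions and uses no composition theorem. Adding the same two inequalities with different weights extends the theorem to the optimal range $\lambda\mu<\lambda+\mu$.
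\end{abstract}

\section{Introduction}

Let $T$ and $U$ be operators on a real Hilbert space $\mathcal H$, and consider the problem of finding a point in
\begin{equation}\label{eq:F}
  F:=\Fix T\cap\Fix U\neq\emptyset .
\end{equation}
We take $T$ to be a $\lambda$-relaxed cutter and $U$ a $\mu$-relaxed cutter, where $\lambda,\mu>0$. Relaxed metric projections and relaxed subgradient projections are typical examples. Many methods for this problem iterate a relaxation of $UT$. Whether they converge weakly, in norm or linearly depends on how much the residual $\|UT(x)-x\|$ says about the position of $x$. This leads to the following question:

\begin{center}
\emph{(Q) Which regularity properties of $T$ and $U$ are shared by $UT$?}
\end{center}

For $\lambda,\mu\in(0,2)$, the three usual types of regularity are all preserved, provided that the pair of fixed point sets is suitably regular; see \cite[Corollary 5.6]{CRZ18}. The key is an estimate of Cegielski and Zalas \cite[Proposition 4.6]{CZ14}, which bounds the steps $T(x)-x$ and $UT(x)-T(x)$ in terms of the residual. It relies on strong quasi-nonexpansivity, which is not available once a parameter reaches two.

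Cegielski \cite[Theorem 3.8]{Ceg23} went beyond this threshold. He showed that for $\lambda\mu<4$ the product is a $\nu$-relaxed cutter with $\Fix UT=F$, where
\begin{equation}\label{eq:nu}
  \nu:=\frac{4(\lambda+\mu-\lambda\mu)}{4-\lambda\mu},
\end{equation}
and that it inherits weak regularity. See \cite{BDP22} for a related composition rule for conically averaged operators. Cegielski, Reich and Zalas \cite[Theorem 3.2]{CRZ25} then answered (Q) for all three types of regularity when $\lambda\mu<4$. Their proof uses Cegielski's theorem, several algebraic properties of $\nu$, and two lemmas, each of which treats $\max\{\lambda,\mu\}<2$ and $\max\{\lambda,\mu\}\geq2$ separately. We know of no simpler proof in the literature.

Our contribution is to remove this machinery. The sum of the inequalities defining $T$ and $U$ bounds a quadratic form in the two steps, and the condition $\lambda\mu<4$ says exactly that this form is positive definite. Completing the square therefore bounds both steps (Lemma \ref{lem:key}), and the regularity theorem follows (Theorem \ref{thm:main}). The number $\nu$ plays no part in the argument. It enters only when we check that our modulus exceeds that of \cite{CRZ25} (Proposition \ref{prop:compare}). The summed inequality already occurs in \cite{Ceg23,CRZ25}, and the passage from the step estimate to regularity follows \cite{CRZ18,CRZ25}. What is new is the way the step estimate is obtained, and its constant.

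Section \ref{sec:prelim} contains the definitions and two elementary inequalities. The short proof is given in Section \ref{sec:main}, which closes with the extension to $\lambda\mu<\lambda+\mu$. In Section \ref{sec:app} we carry the improved modulus over to the convergence theorem of \cite{CRZ25}.

\section{Preliminaries}\label{sec:prelim}

We write $I$ for the identity, $B(z,r)$ for the closed ball with center $z$ and radius $r$, $d(x,A)$ for the distance from $x$ to $A$, and $\rightharpoonup$ for weak convergence.

\subsection{Relaxed Cutters}

\begin{definition}
An operator $C\colon\mathcal H\to\mathcal H$ with a fixed point is a \emph{cutter} if $\langle w-C(x),x-C(x)\rangle\leq0$ whenever $x\in\mathcal H$ and $w\in\Fix C$. For $\lambda>0$, the operator $I+\lambda(C-I)$ is then a \emph{$\lambda$-relaxed cutter}. It has the same fixed points as $C$.
\end{definition}

Both of the following inequalities are known. The first is condition (A) of M\u{a}ru\c{s}ter \cite{Mar77}, and the second appears in the proof of \cite[Theorem 3.2]{CRZ25}.

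\begin{proposition}\label{prop:basic}
Let $T$ be a $\lambda$-relaxed cutter, $x\in\mathcal H$ and $w\in\Fix T$. Then
\begin{align}
  \langle w-x,T(x)-x\rangle&\geq\tfrac1\lambda\|T(x)-x\|^2,\label{eq:A}\\
  \|T(x)-w\|&\leq\max\{1,\lambda-1\}\,\|x-w\|.\label{eq:ball}
\end{align}
\end{proposition}

\begin{proof}
Put $a:=T(x)-x$ and $u:=w-x$. The cutter inequality reads $\langle u-a/\lambda,a/\lambda\rangle\geq0$, which is \eqref{eq:A}. Equivalently, $\|a-\frac\lambda2u\|\leq\frac\lambda2\|u\|$. Hence
$\|a-u\|\leq(\frac\lambda2+|\frac\lambda2-1|)\|u\|$, which is \eqref{eq:ball}.
\end{proof}

The set $\Fix T$ is closed and convex, since it consists of those $w$ that satisfy \eqref{eq:A} for every $x$ (take $x=w$).

\subsection{Regular Sets and Regular Operators}

We use the terminology of \cite{CRZ25}. Throughout, $S\subseteq\mathcal H$ is nonempty and $\{x^k\}$ ranges over all sequences in $S$.

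\begin{definition}
A pair $\{A,B\}$ of intersecting closed convex sets is
\begin{enumerate}
\item[(a)] \emph{regular} over $S$ if $d(x^k,A)\to0$ and $d(x^k,B)\to0$ together imply $d(x^k,A\cap B)\to0$;
\item[(b)] \emph{$\kappa$-linearly regular} over $S$, with $\kappa>0$, if
$d(x,A\cap B)\leq\kappa\max\{d(x,A),d(x,B)\}$ on $S$.
\end{enumerate}
\end{definition}

\begin{definition}
An operator $T\colon\mathcal H\to\mathcal H$ is
\begin{enumerate}
\item[(a)] \emph{weakly regular} over $S$ if $x^k\rightharpoonup y$ and $T(x^k)-x^k\to0$ together imply $y\in\Fix T$;
\item[(b)] \emph{regular} over $S$ if $T(x^k)-x^k\to0$ implies $d(x^k,\Fix T)\to0$;
\item[(c)] \emph{$\delta$-linearly regular} over $S$, with \emph{modulus} $\delta>0$, if
$\|T(x)-x\|\geq\delta\,d(x,\Fix T)$ on $S$.
\end{enumerate}
\end{definition}

\subsection{Fej\'er Monotone Sequences}

The next result is needed only in Section \ref{sec:app}.

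\begin{lemma}[{\cite[Theorem 2.16]{BB96}}]\label{lem:fejer}
Let $A\subseteq\mathcal H$ be nonempty, closed and convex, and suppose that $\|x^{k+1}-w\|\leq\|x^k-w\|$ for all $w\in A$ and all $k$.
\begin{enumerate}
\item[\rm(i)] If every weak cluster point of $\{x^k\}$ is in $A$, then $x^k\rightharpoonup x^*$ for some $x^*\in A$.
\item[\rm(ii)] If $d(x^k,A)\to0$, then $x^k\to x^*$ for some $x^*\in A$, and $\|x^k-x^*\|\leq2d(x^k,A)$ for all $k$.
\end{enumerate}
\end{lemma}

\section{Main Result}\label{sec:main}

From now on, $T$ is a $\lambda$-relaxed cutter, $U$ is a $\mu$-relaxed cutter, $\lambda,\mu>0$, and \eqref{eq:F} holds. Given $x\in\mathcal H$, we denote the two steps by
\[
  a:=T(x)-x,\qquad b:=UT(x)-T(x),
\]
so that $a+b=UT(x)-x$.

\begin{lemma}\label{lem:key}
Assume that $\lambda\mu<4$ and put
\[
  \gamma:=\frac{4-\lambda\mu}{4\max\{\lambda,\mu\}} .
\]
Then every $x\in\mathcal H$ satisfies
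\begin{equation}\label{eq:key}
  \gamma\max\{\|a\|,\|b\|\}^2\leq d(x,F)\,\|UT(x)-x\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in F$. Applying \eqref{eq:A} to $T$ at $x$ and to $U$ at $T(x)$, we get
\begin{align}
  \langle w-x,a+b\rangle
  &=\langle w-x,a\rangle+\langle w-T(x),b\rangle+\langle a,b\rangle\nonumber\\
  &\geq\tfrac1\lambda\|a\|^2+\tfrac1\mu\|b\|^2+\langle a,b\rangle\label{eq:sum}\\
  &=\tfrac{4-\lambda\mu}{4\lambda}\|a\|^2+\tfrac1\mu\big\|b+\tfrac\mu2a\big\|^2
  \ \geq\ \gamma\|a\|^2.\nonumber
\end{align}
The expression \eqref{eq:sum} is symmetric in $(a,\lambda)$ and $(b,\mu)$, so it is also at least $\gamma\|b\|^2$. Now use the Cauchy--Schwarz inequality and take the infimum over $w\in F$.
\end{proof}

\begin{theorem}[Regularity]\label{thm:main}
Assume that $\lambda\mu<4$. Let $z\in F$, $r>0$ and $R:=\max\{r,(\lambda-1)r\}$. Then $\Fix UT=F$, and:
\begin{enumerate}
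\item[\rm(i)] $UT$ is weakly regular over $B(z,r)$, provided that $T$ and $U$ are weakly regular over $B(z,r)$ and $B(z,R)$, respectively.
\item[\rm(ii)] $UT$ is regular over $B(z,r)$, provided that $T$ and $\{\Fix T,\Fix U\}$ are regular over $B(z,r)$ and $U$ is regular over $B(z,R)$.
\item[\rm(iii)] $UT$ is linearly regular over $B(z,r)$ with modulus
\begin{equation}\label{eq:delta}
  \delta:=\gamma\left(\frac{\min\{\delta_1,\delta_2\}}{2\kappa}\right)^2,
\end{equation}
provided that $T$ is $\delta_1$-linearly regular over $B(z,r)$, $U$ is $\delta_2$-linearly regular over $B(z,R)$, with $\delta_1,\delta_2\in(0,1]$, and $\{\Fix T,\Fix U\}$ is $\kappa$-linearly regular over $B(z,r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $UT(x)=x$, then $a=b=0$ by \eqref{eq:key}, so $x\in F$. Thus $\Fix UT=F$, the other inclusion being obvious. By \eqref{eq:ball}, $T$ maps $B(z,r)$ into $B(z,R)$. Moreover, the triangle inequality gives
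\begin{equation}\label{eq:tri}
  d(x,\Fix U)\leq\|T(x)-x\|+d(T(x),\Fix U).
\end{equation}
For (i) and (ii), let $x^k\in B(z,r)$ satisfy $UT(x^k)-x^k\to0$, and put $y^k:=T(x^k)\in B(z,R)$. Since $d(x^k,F)\leq r$, estimate \eqref{eq:key} yields
\[
  T(x^k)-x^k\to0\qquad\text{and}\qquad U(y^k)-y^k\to0 .
\]

(i) If $x^k\rightharpoonup y$, then also $y^k\rightharpoonup y$. The weak regularity of $T$ and of $U$ gives $y\in F$.

(ii) The regularity of $T$ and of $U$ gives $d(x^k,\Fix T)\to0$ and $d(y^k,\Fix U)\to0$. Then $d(x^k,\Fix U)\to0$ by \eqref{eq:tri}, and $d(x^k,F)\to0$ by the regularity of the pair.

(iii) Let $x\in B(z,r)$. By the three hypotheses and \eqref{eq:tri},
\[
  d(x,F)\leq\kappa\max\left\{\frac{\|a\|}{\delta_1},\ \|a\|+\frac{\|b\|}{\delta_2}\right\}
  \leq\frac{2\kappa}{\min\{\delta_1,\delta_2\}}\max\{\|a\|,\|b\|\}.
\]
Together with \eqref{eq:key}, this gives $\delta\,d(x,F)^2\leq d(x,F)\|UT(x)-x\|$, as required.
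\end{proof}

The statement of \cite[Theorem 3.2]{CRZ25} differs from (i)--(iii) only in that its modulus has $\alpha^2/(1+\beta\sqrt\nu)^2$ in place of $\gamma$, where
\[
  \alpha:=\sqrt{\tfrac1\lambda-\tfrac1\nu}-\sqrt{\tfrac1\mu-\tfrac1\nu},\qquad
  \beta:=\max\left\{\sqrt{\tfrac1\lambda-\tfrac1\nu},\sqrt{\tfrac1\mu-\tfrac1\nu}\right\}.
\]
The following comparison shows that Theorem \ref{thm:main} contains that result in full.

\begin{proposition}\label{prop:compare}
If $\lambda\mu<4$, then $\alpha^2/(1+\beta\sqrt\nu)^2<\gamma$.
\end{proposition}

\begin{proof}
Put $s:=\frac1\lambda-\frac12$, $t:=\frac1\mu-\frac12$ and $\sigma:=s+t\geq2/\sqrt{\lambda\mu}-1>0$. Definition \eqref{eq:nu} says that $\frac\sigma\nu=\frac1{\lambda\mu}-\frac14$, whence
\begin{equation}\label{eq:st}
  \frac1\lambda-\frac1\nu=\frac{s^2}\sigma,\qquad
  \frac1\mu-\frac1\nu=\frac{t^2}\sigma,\qquad
  \gamma=\frac{\sigma\min\{\lambda,\mu\}}{\nu}.
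\end{equation}
Therefore $\alpha^2=(|s|-|t|)^2/\sigma\leq\sigma$ and $\beta>0$. It remains to divide by
$(1+\beta\sqrt\nu)^2>1+\beta^2\nu=\nu/\min\{\lambda,\mu\}$.
\end{proof}

\begin{remark}[Comparison of the Proofs]
\begin{enumerate}
\item[(a)] In \cite[Lemma 2.14]{CRZ25}, the term $\frac1\nu\|a+b\|^2$ is subtracted from \eqref{eq:sum}. What remains is a perfect square, which controls only one linear combination of $a$ and $b$. The purpose of \cite[Lemma 3.1]{CRZ25} is to recover $a$ and $b$ from that combination. Keeping \eqref{eq:sum} intact makes both steps unnecessary.
\item[(b)] For $\lambda=\mu$ one has $\alpha=0$, although \cite[Lemma 3.1]{CRZ25} states that $\alpha\neq0$. The estimate given there is then vacuous, and one has to fall back on \cite{CZ14,CRZ18}. Lemma \ref{lem:key} has no exceptional case.
\end{enumerate}
\end{remark}

\subsection{The Optimal Range of Parameters}

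The proof of the theorem of \cite{CRZ25} is now complete. As a supplement, we show that a different weighting of the same two inequalities covers all parameters with
\[
  \sigma=\tfrac1\lambda+\tfrac1\mu-1>0,\qquad\text{that is,}\qquad\lambda\mu<\lambda+\mu .
\]
For $\lambda\mu>4$ the product need not be a relaxed cutter, yet it still inherits the demiclosedness principle when $\sigma>0$; both facts are due to Cegielski \cite[Theorem 3.8]{Ceg23}. As far as we know, parts (ii) and (iii) of Theorem \ref{thm:main} have not been proved before for $4\leq\lambda\mu<\lambda+\mu$.

\begin{theorem}[Wider Range]\label{thm:wide}
Lemma \ref{lem:key} and Theorem \ref{thm:main} remain true under the assumption $\lambda\mu<\lambda+\mu$ if $\gamma$ is replaced by $(M+L/\sigma)^{-1}$, where $M:=\max\{\lambda,\mu\}$ and $L:=\max\{1,\lambda-1\}$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} uses $\lambda\mu<4$ only through \eqref{eq:key}, so it suffices to prove \eqref{eq:key} with the new constant. Let $w\in F$, $p:=\|a\|$, $q:=\|b\|$ and $m:=\max\{p,q\}$. If $pq\neq0$, then \eqref{eq:A} gives
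\[
  \Big\langle w-T(x),\frac a{p^2}\Big\rangle\geq\frac1\lambda-1,\qquad
  \Big\langle w-T(x),\frac b{q^2}\Big\rangle\geq\frac1\mu .
\]
Add these and use the classical inversion identity $\|a/p^2+b/q^2\|=\|a+b\|/(pq)$, which is checked by squaring. By the Cauchy--Schwarz inequality and \eqref{eq:ball},
\[
  \sigma pq\leq\|w-T(x)\|\,\|a+b\|\leq L\|w-x\|\,\|a+b\|,
\]
and this holds trivially if $pq=0$. Next, \eqref{eq:A} and \eqref{eq:ball} give $p\leq\lambda\|w-x\|$ and $q\leq\mu L\|w-x\|$. Since $\mu(\lambda-1)<\lambda$, it follows that $m\leq M\|w-x\|$. Finally, $|p-q|\leq\|a+b\|$, so
\[
  m^2=m|p-q|+pq\leq(M+L/\sigma)\,\|w-x\|\,\|a+b\| .
\]
Take the infimum over $w\in F$.
\end{proof}

For $\lambda\mu\geq\lambda+\mu$, the identity $\Fix UT=F$ may fail \cite[Theorem 3.8]{Ceg23}. Regularity may fail too, even when that identity holds.

\begin{example}[Optimality]
Let $\lambda\mu\geq\lambda+\mu$, so that $\lambda,\mu>1$ and $(\lambda-1)(\mu-1)\geq1$. Let $\theta(y)\in[0,1)$ be the fractional part of $y$, and define on $\mathcal H=\mathbb R$
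\[
  T(x):=(1-\lambda)x,\qquad U(y):=-\frac{\theta(y)}{\lambda-1}\,y .
\]
Each of these maps multiplies its argument by a nonpositive number, which is at least $1-\lambda$ for $T$ and at least $1-\mu$ for $U$. Hence they are $\lambda$- and $\mu$-relaxed cutters with fixed point set $\{0\}$, and all the regularity hypotheses of Theorem \ref{thm:main} hold with $\delta_1=\delta_2=\kappa=1$. Moreover, $UT(x)=\theta(T(x))\,x$, so $\Fix UT=\{0\}$. However, the points $x^k:=(1-\frac1k)/(1-\lambda)$, $k\geq1$, have a nonzero limit, while $UT(x^k)-x^k=-x^k/k\to0$. Thus $UT$ has none of the three regularity properties over $B(0,1/(\lambda-1))$.
\end{example}

\section{An Application}\label{sec:app}

We finish with \cite[Theorem 4.1]{CRZ25}, now with the larger modulus \eqref{eq:delta} and hence a better rate. The Fej\'er monotonicity argument is the standard one, which is also used there.

\begin{theorem}[Convergence]
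Assume that $\lambda\mu<4$, and let
\[
  x^{k+1}:=x^k+\frac{\omega_k}{\nu}\big(UT(x^k)-x^k\big),\qquad k=0,1,2,\ldots,
\]
where $x^0\in\mathcal H$, $\omega_k\in[\varepsilon,2-\varepsilon]$ and $\varepsilon>0$. Let $z\in F$ and $r:=\|x^0-z\|>0$. Under the hypotheses of part {\rm(i)}, {\rm(ii)} or {\rm(iii)} of Theorem \ref{thm:main}, the sequence converges to some $x^*\in F$ weakly, in norm or $Q$-linearly, respectively. In the last case,
\[
  \|x^{k+1}-x^*\|\leq\sqrt{1-\Big(\frac{\varepsilon\delta}{2\nu}\Big)^2}\ \|x^k-x^*\|,
\]
with $\delta$ given by \eqref{eq:delta}.
\end{theorem}

\begin{proof}
In the notation of \eqref{eq:st}, we have $\frac1\nu-\frac{st}\sigma=\frac12$, so the expression \eqref{eq:sum} equals $\frac1\nu\|a+b\|^2+\frac1\sigma\|sa-tb\|^2$. This gives Cegielski's inequality $\langle w-x,UT(x)-x\rangle\geq\frac1\nu\|UT(x)-x\|^2$ for $w\in F$. Expanding $\|x^{k+1}-w\|^2$ and using $\omega_k(2-\omega_k)\geq\varepsilon^2$, we obtain
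\begin{equation}\label{eq:fejer}
  \|x^{k+1}-w\|^2\leq\|x^k-w\|^2-\Big(\frac\varepsilon\nu\Big)^2\|UT(x^k)-x^k\|^2 .
\end{equation}
Hence $x^k\in B(z,r)$ for all $k$, and $UT(x^k)-x^k\to0$. By Theorem \ref{thm:main}, every weak cluster point lies in $F$ in case (i), and $d(x^k,F)\to0$ in cases (ii) and (iii). Lemma \ref{lem:fejer} now yields weak or norm convergence, respectively. In case (iii) it also gives
\[
  \|UT(x^k)-x^k\|\geq\delta\,d(x^k,F)\geq\tfrac\delta2\|x^k-x^*\|,
\]
and the rate follows from \eqref{eq:fejer} with $w=x^*$.
\end{proof}

\end{document}
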